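# Axioms for the Independence Models of Bayesian Networks with and without Hidden Variables

Claude

*Autonomous unpublished manuscript*

Most algorithms that learn a Bayesian network assume faithfulness: the conditional independencies of the distribution (its *independence model*) are exactly those of some graph. Which independence models have this property? For undirected graphs, J. Pearl and A. Paz answered with five axioms [2]. For Bayesian networks, Pearl gave only necessary conditions [3]. P. Šimeček, who classified the Gaussian models over four variables starting from their three-variable minors [1], stressed how few models come from networks. He proposed examining quartets of variables in place of triplets.

D. Geiger showed that finitely many Horn rules cannot describe Bayesian networks [4]. S. Li excluded disjunctive rules too, because a marginal of a network model need not be a network model [5]. That reason disappears once hidden variables are allowed. T. Verma and Pearl gave a recognition algorithm [6]. The closest earlier work is by K. Sadeghi [7], whose conditions for faithfulness are local axioms together with the existence of an ordering under which the model has two stability properties. When the model is already known to come from a graph, much of that graph can be read off its separation statements (cf. [8], [9]).

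In this paper the ordering is extracted from the model itself. This gives finite lists of axioms, mentioning no graph and no auxiliary ordering, for four classes: chain graphs, Bayesian networks, networks with hidden variables, and networks with hidden and selection variables (Theorem 1). Each list consists of the four gaussoid axioms, which every regular Gaussian distribution satisfies, and two axioms on minimal and maximal separators.

These two axioms cannot be replaced by finitely many ordinary rules. The worst-case number of independence statements needed to refute faithfulness on $n$ variables is $\Theta(n)$ without hidden variables and $\Theta(n^2)$ with them (Theorem 2). Both lower bounds are attained by regular Gaussian distributions. Moreover, neither quartets nor minors of any other bounded size decide faithfulness.

## 1 Preliminaries

Let $N$ be a set of $n$ elements. Unions are written by juxtaposition. An **independence model** $I$ over $N$ is a set of triples $\langle ab|C\rangle=\langle ba|C\rangle$ with $a\neq b$ and $C\subseteq N\setminus ab$. For disjoint sets, the **statement** $X\perp Y|C$ means that $\langle xy|D\rangle\in I$ whenever $x\in X$, $y\in Y$ and $C\subseteq D\subseteq XYC\setminus xy$. **Minors** arise by repeatedly marginalizing out or conditioning on an element (cf. [1]).

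A model is a **gaussoid** [10] if it satisfies

- (G1) $\langle ab|K\rangle,\langle ac|Kb\rangle\Rightarrow\langle ac|K\rangle,\langle ab|Kc\rangle$,
- (G2) $\langle ab|Kc\rangle,\langle ac|Kb\rangle\Rightarrow\langle ab|K\rangle,\langle ac|K\rangle$,
- (G3) $\langle ab|K\rangle,\langle ac|K\rangle\Rightarrow\langle ab|Kc\rangle,\langle ac|Kb\rangle$,
- (G4) $\langle ab|K\rangle,\langle ab|Kc\rangle\Rightarrow\langle ac|K\rangle$ or $\langle bc|K\rangle$.

The statements of a gaussoid obey the usual rules of decomposition, weak union, contraction, intersection and composition.

Graphs may have **lines** $a-b$, **arrows** $a\to b$ and **arcs** $a\leftrightarrow b$. The set $\mathrm{ant}(T)$ consists of $T$ and the vertices from which $T$ can be reached along lines and forward arrows. A set $A$ is **anterior** if $\mathrm{ant}(A)=A$.

- A **chain graph** has no arcs, and no arrow $a\to b$ with $b\in\mathrm{ant}(a)$. For anterior $A$, the undirected graph $G^A$ joins two elements of $A$ if they are joined in $G$ or are parents of the same line component in $A$.
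- An **ancestral graph** has no arrowhead at an end of a line, and no edge $ab$ with an arrowhead at $b\in\mathrm{ant}(a)$. Here $G^A$ joins the ends of every **collider path** in $A$, that is, a path with two arrowheads at each inner vertex. A walk with this property can be shortened to such a path.

In both cases the model $\mathcal I(G)$ contains $\langle ab|C\rangle$ if and only if $C$ separates $a$ from $b$ in $G^{\mathrm{ant}(abC)}$ (cf. [11], [12]). For ancestral graphs, equivalently, the triple fails if and only if some path from $a$ to $b$ has all its colliders among the ancestors of $C$ (including $C$) and its other inner vertices outside $C$.

A **Bayesian network** is an acyclic graph with arrows only. The models obtained from networks by marginalizing out **hidden** variables are those of ancestral graphs without lines. If conditioning on **selection** variables is also allowed, one gets the models of all ancestral graphs [12]. All these models, and those of chain graphs, have regular Gaussian representations ([12], [13]). Hence they are gaussoids.

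**Lemma 1.** *Let $G$ be a chain graph or an ancestral graph, and $\langle ab|C\rangle\in\mathcal I(G)$.*

*i) If $k\in\mathrm{ant}(abC)\setminus abC$, then $\langle ab|Ck\rangle\in\mathcal I(G)$. The same holds if $G$ is ancestral and $k\notin abC$ is an end of a line.*

*ii) If $C\not\subseteq\mathrm{ant}(ab)$, then $\langle ab|C\setminus x\rangle\in\mathcal I(G)$ for some $x\in C$.*

*Proof.* These facts are standard. Put $A=\mathrm{ant}(abC)$. In i), adding $k$ either leaves $A$ unchanged or adds a line component with no edge to $A$.

For ii), take $x\in C\setminus\mathrm{ant}(ab)$ maximal for the anterior relation, and let $Y$ be its line component. No arrow leaves $Y$ within $A$, so the neighbours of $Y$ in $G^A$ are pairwise joined. A path from $a$ to $b$ avoiding $C\setminus x$ could therefore be made to avoid $Y$, and hence $C$. □

## 2 The Order Contained in a Gaussoid

Call $C$ a **separator** of $a,b$ if $\langle ab|C\rangle\in I$. It is **minimal** if no single element can be deleted from it, and **maximal** if no single element can be added. Elements with no separator are **adjacent**.

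A **closed set** is a set $abC$ where $C$ is a maximal separator of $a,b$. Define
$$k\preceq w\iff\text{every closed set containing } w \text{ contains } k .$$
This is a preorder. The elements lying in all closed sets form the **base**, which is empty or is the least class of $\preceq$.

For a preorder, $\downarrow T$ is the down-set generated by $T$. Down-sets, classes and comparability refer to $\preceq$ unless another preorder is named. A preorder is **admissible** if it is contained in $\preceq$ and every minimal separator of any $a,b$ lies in its down-set $\downarrow ab$. For $A\subseteq N$, the graph $H_A$ on $A$ joins $a,b$ when $\langle ab|A\setminus ab\rangle\notin I$.

Throughout this section $I$ is a gaussoid. Lemmas 2 and 4 derive stability properties of the kind assumed in [7]. Reading ancestral relations from the addition or deletion of one conditioning variable is the idea of [8].

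**Lemma 2.** *If $\langle ab|C\rangle\in I$ and $k\in{\downarrow}abC\setminus abC$, then $\langle ab|Ck\rangle\in I$.*

*Proof.* Fix $k$ and take a counterexample with $abC$ as large as possible. Suppose $\langle ab|Cv\rangle\in I$ for some $v\notin abC$; then $v\neq k$. By (G4) and (G3) we may assume $\langle av|Cb\rangle\in I$. The choice of the counterexample gives $\langle ab|Cvk\rangle,\langle av|Cbk\rangle\in I$, and (G2) gives $\langle ab|Ck\rangle\in I$, a contradiction.

Thus $C$ is maximal, and $abC$ is a closed set omitting $k$. This contradicts $k\in{\downarrow}abC$. □

The lemma holds a fortiori for every preorder contained in $\preceq$. In the next three lemmas, down-sets and classes refer to an admissible preorder $\le$.

**Lemma 3.** *Let $A$ be a down-set containing $abC$.*

*i) If $C$ separates $a$ from $b$ in $H_A$, then $\langle ab|C\rangle\in I$. The converse holds if ${\downarrow}abC=A$.*

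*ii) The elements $a,b$ are adjacent if and only if they are joined in $H_{\downarrow ab}$. An element lies in a minimal separator of $a,b$ if and only if it is an inner vertex of an induced path from $a$ to $b$ in $H_{\downarrow ab}$.*

*Proof.* **i)** The first claim is the passage from the pairwise to the global Markov property under intersection [2].

For the converse, take a counterexample whose path $a,v,\dots,b$ avoiding $C$ is shortest. If $v=b$, Lemma 2 gives $\langle ab|A\setminus ab\rangle\in I$, which is false. Otherwise it gives $\langle ab|Cv\rangle\in I$. By (G4) and (G3), $\langle av|Cb\rangle$ or $\langle vb|Ca\rangle$ lies in $I$. Either is a counterexample with a shorter path.

**ii)** By admissibility and i), the minimal separators of $a,b$ in $I$ are their minimal vertex separators in $H_{\downarrow ab}$. Both claims are then elementary facts about undirected graphs. □

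**Lemma 4.** *Let $X$ be a maximal class of a down-set $A$, and $a,b\in A\setminus X$. Then $a,b$ are joined in $H_A$ if they are joined in $H_{A\setminus X}$, or if $H_A$ has a path from $a$ to $b$ with all inner vertices in $X$. In particular $H_B\subseteq H_A$ for down-sets $B\subseteq A$.*

*Proof.* We first prove by induction on $|C|$:

(∗) if $\langle ab|C\rangle\in I$, $x\in C\setminus{\downarrow}ab$, and no element of $C$ is strictly above $x$, then $\langle ab|C\setminus x\rangle\in I$.

By admissibility some $v\in C$ can be deleted, and we may assume $v\ne x$. Put $K=C\setminus vx$. Then $\langle ab|Kx\rangle\in I$, and $\langle ab|K\rangle\in I$ by induction.

- Let $v\le x$. By (G4) and (G3) we may assume $\langle ax|Kb\rangle\in I$. Lemma 2 gives $\langle ax|Kbv\rangle\in I$. Together with $\langle ab|Kxv\rangle$, (G2) gives $\langle ab|Kv\rangle\in I$.
- Otherwise $v$ and $x$ are incomparable. Applying (G4) to $\langle ab|Kx\rangle$ and $\langle ab|Kxv\rangle$, we may assume $\langle av|Kx\rangle\in I$. Induction gives $\langle av|K\rangle\in I$, and (G3) gives $\langle ab|Kv\rangle\in I$.

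Now let $a,b\in A\setminus X$ satisfy $\langle ab|A\setminus ab\rangle\in I$, and put $K=A\setminus Xab$. By (∗) the elements of $X$ can be deleted in any order. So $\langle ab|K\rangle\in I$, and $\langle ab|Kx\rangle\in I$ for each $x\in X$. By (G4) and (G3), $\langle ax|Kb\rangle$ or $\langle bx|Ka\rangle$ lies in $I$. By Lemma 3 i), $x$ is on no path of the stated kind. □

**Lemma 5.** *Suppose all classes of $\le$ are singletons, except possibly a class $U$ lying below all others. Let $G$ join adjacent $a,b$ by a line if $a,b\in U$, by $a\to b$ if $a<b$, and by an arc if they are incomparable. Suppose that the ends $a,b$ of every path of arcs contained in ${\downarrow}ab$ are adjacent. Then $G$ is ancestral and $I=\mathcal I(G)$.*

*Proof.* The anterior relation of $G$ is contained in $\le$. Hence $G$ is ancestral and down-sets are anterior. Write $J=\mathcal I(G)$.

**The inclusion $I\subseteq J$.** We show that the ends $a,b$ of a collider path in a down-set $A$ are joined in $H_A$. We use induction on $|A|$ plus the length of the path. Single edges are clear.

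Suppose $A={\downarrow}ab$. If the path began with $a\to v$, then $a<v\le b$ and $A={\downarrow}b$. The last inner vertex could then receive no arrowhead from $b$. By symmetry the path consists of arcs, so $a,b$ are adjacent.

Otherwise take $x$ maximal in $A$ and outside ${\downarrow}ab$; note that $x\notin U$. If the path avoids $x$, induction joins $a,b$ in $H_{A\setminus x}$. If it contains $x$, induction joins both $a$ and $b$ to $x$ in $H_A$. Lemma 4 applies in either case.

Thus $G^A\subseteq H_A$. Lemma 3 i) with $A={\downarrow}abC$ gives $I\subseteq J$.

**The inclusion $J\subseteq I$.** Let $\langle ab|C\rangle\in J$ and $A={\downarrow}abC$. We use induction on $|A|$, and then on $|C|$. The elements $a,b$ are not adjacent.

*Case 1: $A\ne{\downarrow}ab$.* By Lemma 1 ii), $C=Kx$ with $\langle ab|K\rangle\in J$. By (G4) we may assume $\langle ax|K\rangle\in J$. Both triples lie in $I$ by induction, and (G3) applies.

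*Case 2: $A={\downarrow}b$ (or, symmetrically, $A={\downarrow}a$).* If $b\in U$, then by Lemma 3 ii) $H_A$ is the subgraph of $G$ on $U$, and Lemma 3 i) applies.

Otherwise the neighbours of $b$ in $H_A$ are its parents $\Pi$, so $a\perp b|C\Pi$ in $I$. For $p\in\Pi\setminus C$ we have $\langle ap|C\rangle\in J$, since a path to $p$ in $G^{\mathrm{ant}(apC)}$ extends to $b$ in $G^{\mathrm{ant}(abC)}$. These triples lie within the down-set $A\setminus b$, so they belong to $I$. Composition and contraction give $\langle ab|C\rangle\in I$.

*Case 3: $A={\downarrow}ab$ and $a,b$ are incomparable.* We have $\langle ab|A\setminus ab\rangle\in I\subseteq J$. By Lemma 1, every separator of $a,b$ in $J$ can be shrunk to a minimal one and then enlarged to $\mathrm{ant}(ab)\setminus ab$, one element at a time. So $C$ and $A\setminus ab$ are linked by a sequence of separators in $J$, all inside $A$, in which neighbours differ by one element.

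Let $K$ and $Kv$ be such neighbours. By (G4) we may assume $\langle av|K\rangle\in J$. This triple lies within the down-set $A\setminus b$, so it belongs to $I$. By (G1) and (G3), $\langle ab|K\rangle\in I$ if and only if $\langle ab|Kv\rangle\in I$. Hence $\langle ab|C\rangle\in I$. □

## 3 Graphical Representations

In this section the four classes are characterized. Call $w\in W$ **terminal in $W$** if, whenever $w$ lies in a minimal separator of a pair, some member $a$ of that pair satisfies $a\notin W$ and $w\preceq a$. Consider the following axioms.

- **(E)** Every nonempty set $W$ has a terminal element. The restriction to $|W|\le k$ is denoted by **(E$_k$)**, and the restriction to sets disjoint from the base by **(E°)**.
- **(L)** If $A,B$ are closed sets, $a\in A\setminus B$ and $b\in B\setminus A$, then $\langle ab|AB\setminus ab\rangle\in I$.
- **(P)** If $a=v_0,\dots,v_r=b$ are distinct elements of ${\downarrow}ab$, and consecutive ones are adjacent and incomparable, then $a,b$ are adjacent.

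Axiom (E$_1$) says exactly that $\preceq$ is admissible. It follows from (E°), because the base lies below every element. Axiom (E) is modelled on the simplicial vertices of chordal graphs [14], and (P) on the inducing paths of [12].

**Theorem 1.** *An independence model over a finite set is the model of*

*i) a chain graph if and only if it is a gaussoid satisfying (L) and (E$_1$);*

*ii) a Bayesian network if and only if it is a gaussoid satisfying (L) and (E$_4$);*

*iii) a Bayesian network with hidden variables if and only if it is a gaussoid satisfying (P) and (E);*

*iv) a Bayesian network with hidden and selection variables if and only if it is a gaussoid satisfying (P) and (E°).*

*Example 1.* Let $N=\{1,2,3,4\}$.

- The model $\{\langle 12|\emptyset\rangle,\langle 12|34\rangle\}$ violates (E$_1$), so it belongs to none of the classes.
- The four-cycle $\{\langle 13|24\rangle,\langle 24|13\rangle\}$ satisfies (E$_1$) but not (E$_4$).
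- The model $\{\langle 12|\emptyset\rangle,\langle 34|\emptyset\rangle\}$ satisfies (E) and (P) but not (L), so it needs hidden variables.

**Lemma 6.** *In a gaussoid satisfying (L) and (E$_1$), adjacent elements are comparable. If $b$ lies in a maximal class $X$ of a down-set $A$, then every neighbour of $b$ in $H_A$ is adjacent to $b$.*

*Proof.* The first claim is immediate from (L). For the second, use induction on $|A|$. Let $a\in A$ be nonadjacent to $b$. If $A={\downarrow}ab$, apply Lemma 3 ii). Otherwise choose a maximal class $X'$ containing neither $a$ nor $b$. By induction $\langle ab|A\setminus X'ab\rangle\in I$. By contraction and weak union it suffices to show
$$b\perp X'\,|\,A\setminus X'b .$$

If $X,X'$ are the only maximal classes, then each $x\in X'$ is nonadjacent to $b$ and ${\downarrow}bx=A$. The statement follows from Lemma 3.

If there is a third maximal class $X''$, put $K=A\setminus X'X''b$. Induction in $A\setminus X''$ and $A\setminus X'$ gives $b\perp X'|K$ and $b\perp X''|K$. Composition and weak union finish the proof. □

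*Proof of Theorem 1.* **Necessity.** Let $I=\mathcal I(G)$. By Lemma 1, closed sets are anterior, so $k\in\mathrm{ant}(w)$ implies $k\preceq w$. Also, minimal separators of $a,b$ lie in $\mathrm{ant}(ab)$. Hence an element of $W$ that is anterior to no other element of $W$ is terminal in $W$.

Such an element exists if $|W|=1$ or if $W$ meets no line. In an ancestral graph the ends of lines lie in the base, by Lemma 1 i). This proves all the required forms of (E).

For (L), let $G$ be a chain graph. An edge between $a$ and $b$, or a line component in $AB$ with both as parents, would force $a\in B$ or $b\in A$. So $a,b$ are not joined in $G^{AB}$.

For (P), replace $G$ by an ancestral graph with the same model in which all pairs without a separator are joined ([12], Theorem 5.1). The sequence is then a path of arcs in the anterior set ${\downarrow}ab$. Thus $a,b$ are joined in $H_{\downarrow ab}$, and Lemma 3 ii) applies.

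**Sufficiency in i).** Join adjacent $a,b$ by a line if they are in the same class, and by $a\to b$ if $a\prec b$. By Lemma 6 this covers all adjacent pairs, and the result $G$ is a chain graph.

Two parents of a line component $Y$ are joined in $H_{\downarrow Y}$ by Lemma 4. Therefore $G^A\subseteq H_A$ for every down-set $A$, and Lemma 3 i) gives $I\subseteq\mathcal I(G)$.

List the classes $X_1,X_2,\dots$ in an order extending $\preceq$. By Lemma 6, $I$ contains $\langle ab|X_1\cdots X_s\setminus ab\rangle$ whenever $b\in X_s$ and $a\in X_1\cdots X_s$ are nonadjacent. This is the pairwise block-recursive Markov property. Under the semigraphoid rules and intersection it implies the global one ([11], Theorem 3.34), that is, $\mathcal I(G)\subseteq I$.

**Sufficiency in ii).** The use of chordality here follows [15]. For a class $X$, let $\Gamma_X$ be the graph on ${\downarrow}X$ that joins all adjacent pairs and all pairs outside $X$.

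Suppose $\Gamma_X$ has a chordless cycle of length at least four. By Lemma 3 ii), $\Gamma_X$ agrees with $H_{\downarrow X}$ on the pairs meeting $X$.

- If the cycle lies in $X$, let $W$ consist of four consecutive vertices. Each is an inner vertex of an induced path between two of the others.
- Otherwise the cycle is $z,y_1,\dots,y_r,z'$ with all $y_s\in X$ and $z,z'\notin X$. Here $r\ge2$, and $z=z'$ is possible when $r\geq3$. Put $W=\{y_1,y_2,y_{r-1},y_r\}$. Each element of $W$ is an inner vertex of one of the induced paths $zy_1y_2$, $y_{r-1}y_rz'$ and $y_1\cdots y_r$.

By Lemma 3 ii), $W$ has no terminal element, contrary to (E$_4$).

So $\Gamma_X$ is chordal. By Dirac's lemma [14], a chordal graph that is not complete has two nonadjacent simplicial vertices. Hence $\Gamma_X$ can be numbered, beginning with the clique ${\downarrow}X\setminus X$, so that the earlier neighbours of each vertex form a clique. Refine $\preceq$ to a partial order $\le$ by ordering each class in this way.

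We check that $\le$ is admissible. Let $k$ lie in a minimal separator of $a,b$, and let $A={\downarrow}ab$ with respect to $\preceq$. If $k\prec a$ or $k\prec b$ there is nothing to prove. Otherwise the class $X$ of $k$ is maximal in $A$.

Take an induced path in $H_A$ from $a$ to $b$ through $k$, and let $y$ be its $\le$-last vertex in $X$. If $y$ were an inner vertex, its two neighbours on the path would be earlier neighbours of $y$ in $\Gamma_X$, by Lemma 6. They would be joined in $H_A$: by the numbering if one of them is in $X$, and by Lemma 4 if neither is. This is impossible, so $y\in ab$, and $k\le y$.

The graph of Lemma 5 for $\le$ has neither lines nor arcs. It is the required network.

**Sufficiency in iii) and iv).** Order each class $X$ linearly, except for the base in iv). To do so, start with $W=X$, place a terminal element of $W$ last in $W$, remove it, and repeat. Let $\le$ be the resulting refinement of $\preceq$.

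If $k$ lies in a minimal separator of $a,b$, its terminality at the moment of removal gives $k\le a$ or $k\le b$. In iv), elements of the base are below everything. So $\le$ is admissible. Its incomparable pairs are those of $\preceq$, so (P) supplies the hypothesis of Lemma 5. In iii) the resulting graph has no lines. □

## 4 Refutations of Faithfulness

A **test** of $I$ is a statement $X\perp Y|C$ together with its truth value in $I$. A set of tests **refutes** membership in a class if no model of the class over $N$ agrees with all of them. Let $r(n)$ be the least number such that every model over $n$ elements outside the class is refuted by at most $r(n)$ tests.

**Theorem 2.**

*i) For chain graphs and for Bayesian networks, $n/3<r(n)\le 4n+12$ when $n\ge21$.*

*ii) For Bayesian networks with hidden variables, with or without selection variables, $r(n)=\Theta(n^2)$.*

*The lower bounds hold even if only regular Gaussian models have to be refuted.*

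The theorem follows from the next four lemmas.

**Lemma 7.** *The upper bounds hold.*

*Proof.* A violation of (G1)–(G4) takes at most four tests, so let $I$ be a gaussoid. At most $n-1$ tests show that a given set is a minimal separator, or a maximal one.

If $k\not\preceq w$, there are $\langle ab|C\rangle\in I$ and $\langle ab|Ck\rangle\notin I$ with $w\in abC$. Call these two tests a *witness*. By Lemma 1 i), in a graph agreeing with them $k\notin\mathrm{ant}(w)$. If that graph is ancestral, $k$ also meets no line.

A violation of (L) is refuted by $2n-1$ tests. If $W$ has no terminal element, certify for each $w\in W$ the offending minimal separator and at most two witnesses. These $|W|(n+3)$ tests force each element of $W$ to be anterior to another one. This is impossible if $|W|=1$ or if $W$ meets no line. It proves the bound in i) and handles (E). For (E°), add one witness for each $w\in W$ to exclude lines.

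It remains to treat a sequence $a=v_0,\dots,v_r=b$ violating (P) when (E°) holds. Let $\le$ be the admissible refinement constructed for Theorem 1 iv).

A *block* is a connected component, under adjacency, of a class other than the base. A *partner* of a block $Y$ is an element that is incomparable with $Y$ and adjacent to some member of $Y$. A member of $Y$ is *central* if it is adjacent to all partners of $Y$.

The $\le$-first member $y_0$ of $Y$ is central. Otherwise take a shortest sequence of adjacent elements $y_0,\dots,y_s,x$ leading through $Y$ to a partner $x$ not adjacent to $y_0$. By Lemma 3 ii), $y_s$ lies in a minimal separator of $y_{s-1},x$, so $y_s<y_{s-1}$. The $\le$-last of $y_0,\dots,y_s$ is then neither $y_0$ nor $y_s$. It lies in a minimal separator of $y_0,y_s$, contrary to admissibility.

Write $[c]$ for the class of $c$, and use the following $O(n^2)$ tests:

1. a witness for every pair $k\not\preceq w$;
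2. the true triple $\langle cd|{\downarrow}cd\setminus cd\rangle$ for all nonadjacent $c,d$;
3. the false triples $\langle cd|{\downarrow}cd\setminus c[d]\rangle$ and $\langle cd|{\downarrow}cd\setminus[c][d]\rangle$ for all ordered pairs of adjacent incomparable $c,d$;
4. for each noncentral member $w$ of a block, the tests certifying one minimal separator of $w$ and a partner $x_w$ not adjacent to $w$.

Suppose an ancestral graph $G$ agrees with them. By 1, down-sets are anterior in $G$ and blocks meet no lines. By 2, $G$ joins only adjacent elements.

Let $u$ be central in $Y$, and let $w\to u$ in $G$ with $w\in[u]$. Then $w\in Y$. If $w$ were not central, $u$ would lie in the separator from 4, by Lemma 3 i), being adjacent to both $w$ and $x_w$. Since $u\notin\mathrm{ant}(x_w)$, Lemma 1 ii) would give $u\in\mathrm{ant}(w)$, which is impossible. So $w$ is central. Following arrows backwards, every block has a central member with no parent in its class.

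Choose such a member $u_s$ in the block of each inner $v_s$, and put $u_0=a$, $u_r=b$. By centrality, consecutive $u_s$ are still adjacent and incomparable. For two consecutive inner elements $u,u'$, the set
$$D=({\downarrow}uu'\setminus[u][u'])\cup uu'$$
is anterior in $G$. By 3 it contains a collider path from $u$ to $u'$. This path has arrowheads at both ends, because neither end is below another element of $D$.

In the same way, the first kind of test in 3 gives collider paths from $a$ to $u_1$ and from $b$ to $u_{r-1}$, with arrowheads at $u_1$ and $u_{r-1}$. Concatenation joins $a,b$ in $G^{\downarrow ab}$, contrary to 2. □

In the models below, the only true statements with nonempty $X,Y$ are the listed triples. Any false statement contains a false triple $\langle cd|S\rangle$. So, given $t$ tests, it suffices to find a graph satisfying the listed triples and violating $t$ prescribed ones.

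We use the following observation. If $2^{|R|}>t+2$, then $R$ splits into nonempty parts $R_-,R_+$ such that no tested $S$ has $S\cap R=R_-$. Thus for every tested $S$,
$$\text{there is } p\in R_-\setminus S\quad\text{or}\quad q\in R_+\cap S. \tag{1}$$

**Lemma 8.** *Let $N=ijZ$, $n\ge21$, and $M_n=\{\langle ij|\emptyset\rangle,\langle ij|Z\rangle\}$. Then $M_n$ belongs to none of the four classes, but any $t\le n/3$ of its tests agree with a Bayesian network over $N$.*

*Proof.* The set $ij$ is closed and $Z$ is a minimal separator, so (E$_1$) fails.

Mark a fixed $z_0\in Z$. For each tested false triple $\langle cd|S\rangle$ with $cd\ne ij$, mark those of $c,d$ that lie in $Z$. If $cd=ij$, mark one element of $S$ and one of $Z\setminus S$. Let $O$ be the marked set and $R=Z\setminus O$. Since $|R|\ge n-3-2t$, we can split $R$ as in (1).

Make $Z$ a complete acyclic graph in the order $R_-,O,R_+$. Add arrows from $i$ to $O$, from $R_-$ to $j$, and from $j$ to $R_+$. Then $i,j$ have no common ancestor and no common child, so both triples of $M_n$ hold.

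A tested pair that is not joined is either $jw$ with $w\in O$, or $ij$. In the first case (1) gives the connecting path $j\leftarrow p\to w$ or $j\to q\leftarrow w$. In the second case take marked $w\in S$ and $w'\notin S$. The connecting path is $i\to w\leftarrow p\to j$ or $i\to w'\to q\leftarrow j$. □

**Lemma 9.** *Let $N=ijabXX'$, where $|X'|=m$ and $|X|\in\{m,m+1\}$, and let*
$$M'_n=\{\langle ij|XX'\rangle,\ \langle ia|X'\rangle,\ \langle jb|X\rangle\}.$$
*Then $M'_n$ is not the model of an ancestral graph. For large $m$, any $t\le m^2/16$ of its tests agree with an ancestral graph without lines.*

*Proof.* The closed sets are $ijXX'$, $iaX'$ and $jbX$. For $u\in X$ and $u'\in X'$, the sequence $i,u,u',j$ violates (P).

Put $\ell=\lceil2\log_2m\rceil$. We first find $\ell$-element sets $R\subseteq X$ and $R'\subseteq X'$ with no tested pair in $R\times R'$. At least $m/2$ elements of $X$ are tested against at most $m/8$ elements of $X'$; call them candidates.

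Choose the elements of $R'$ one at a time, discarding the candidates tested against them. If $\ell\le m/8$, averaging shows that each choice can keep three quarters of the remaining candidates. At least $(m/2)(3/4)^\ell$ candidates survive. This exceeds $\ell$ for large $m$, because $2\log_2(4/3)<1$.

Split $R$ and $R'$ as in (1), and put $O=X\setminus R$, $O'=X'\setminus R'$. Define a graph as follows.

- Make $X$ a complete acyclic graph in the order $R_-,O,R_+$, and likewise $X'$.
- Draw arrows from $X$ to $j,b$, and from $X'$ to $i,a$.
- Draw all arcs between $R$ and $iO'$, between $R'$ and $jO$, between $a$ and $Xjb$, and between $b$ and $X'i$.

Arrows stay within $Xjb$ or $X'ia$, and arcs run between these sets. So the graph is ancestral.

The triples $\langle ia|X'\rangle$ and $\langle jb|X\rangle$ clearly hold. In $ijXX'$ the vertices $i,j$ have no children, and the arcs have the two components $iRO'$ and $jR'O$. So $\langle ij|XX'\rangle$ holds too.

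Up to symmetry, the tested pairs that are not joined are of three kinds.

- *The pair $cw$ with $c\in iO'$ and $w\in O$.* By (1), $c\leftrightarrow p\to w$ or $c\leftrightarrow q\leftarrow w$ connects.
- *The pair $ia$, with $S\ne X'$.* If $x\in X'\setminus S$, use $i\leftarrow x\to a$. Otherwise $S$ meets $Xjb$, so some $v\in R$ is an ancestor of $S$. Use $i\leftrightarrow v\leftrightarrow a$.
- *The pair $ij$, with $S\ne XX'$.* If $v\in R\setminus S$, use $i\leftrightarrow v\to j$. If $R\subseteq S$ and $w\in O\setminus S$, use $i\leftrightarrow q\leftarrow w\to j$ with $q\in R_+$. The case $X'\not\subseteq S$ is symmetric. Otherwise $S$ contains $XX'$ and, say, $a$. Use $i\leftrightarrow v\leftrightarrow a\leftrightarrow j$ with $v\in R$. □

Already $M'_6$ is a gaussoid satisfying (E). So an admissible order alone does not produce a graph, and (P) cannot be omitted from Theorem 1.

**Lemma 10.** *The models $M_n$ for $n\ge21$, and $M'_n$ for large $n$, have regular Gaussian representations.*

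*Proof.* For a positive definite variance matrix $\Sigma=(\sigma_{cd})$, the triple $\langle cd|K\rangle$ holds if and only if $\sigma_{cd}=\Sigma_{cK}\Sigma_K^{-1}\Sigma_{Kd}$.

For $M'_n$, the three equations express $\sigma_{ij},\sigma_{ia},\sigma_{jb}$ rationally in the other entries. For $M_n$, put $\sigma_{ij}=0$ and solve the second equation for $\sigma_{jz_0}$. Its coefficient is that of $z_0$ in the regression of $i$ on $Z$. This is nonzero in every Gaussian representation of a network from Lemma 8, since $i\to z_0$.

The equation of any other triple is now the vanishing of a rational function of the free entries. This function is not identically zero: apply Lemma 8 or 9 to that single test, and take a regular Gaussian representation of the resulting graph. A generic choice of the free entries near one such matrix is positive definite and violates all the other triples. □

By a **rule** we mean a Boolean combination of finitely many statements, required to hold for all choices of its set and element variables. Side conditions that do not mention the model are allowed.

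**Corollary 1.** *Even among regular Gaussian models, none of the four classes is characterized by finitely many rules, or by the minors of bounded size.*

*Proof.* Each class contains the models of Bayesian networks. By Lemma 8, $M_n$ satisfies every rule with at most $n/3$ statements that is valid for them.

Every proper minor of $M_n$ has at most one triple. The empty model is that of a complete network. The model $\{\langle ij|K\rangle\}$ is that of a complete network whose order begins with $K,i,j$, with the edge $ij$ deleted. Thus $M_n$ lies outside all four classes, while all its proper minors lie in each of them. □

## 5 Conclusion and Open Problems

Faithfulness to a graph of each of the four kinds is equivalent to the gaussoid axioms and two axioms on separators. For a regular Gaussian distribution only those two can fail. Quartets do have a role for Bayesian networks, through (E$_4$), but the conditioning sets attached to them must be allowed to be large.

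Theorem 2 concerns the existence of a short refutation, and gives no efficient way of finding one. It would be useful to know which sparsity assumptions allow this.

With hidden variables we have used (E) for sets of every size, and have not determined whether (E$_4$) suffices in the presence of (P). The marginals of chain graph models are not covered, and the exact constants in Theorem 2 are also left open.
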